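# Regularized Markov Clustering Is Computationally Universal on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Markov clustering (R-MCL) repeatedly averages the label distributions of neighboring vertices and sharpens each average by raising it to a power $r>1$. On undirected graphs with self-loops, the two limiting rules are well understood: plain averaging converges, and hard label propagation ends in a cycle of length at most two. However, no such theorem is known for the finite exponents used in practice. We show that none can hold. For every $r>1$, R-MCL on a simple undirected graph, started from its standard initialization, can follow any prescribed differential equation with arbitrarily small error in the vector field. Consequently, a vertex can move between two clusters forever, with arbitrarily long stays in each. For every rational $r>1$, it is PSPACE-hard to decide whether two vertices eventually share a cluster. The cause is the normalizer of the power distribution, which lets undirected edges carry one-way influence. Three labels suffice for this effect, and two do not.

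## 1 Introduction

Many learning procedures alternate between averaging soft labels and sharpening them. In graph clustering, a standard example is R-MCL (Satuluri and Parthasarathy, 2009), a variant of the Markov cluster algorithm (van Dongen, 2000). The same two steps form the core of LabelRank (Xie and Szymanski, 2013) and produce the pseudo-labels of MixMatch (Berthelot et al., 2019).

However, the long-run behavior of this iteration is not understood. R-MCL is specified to run until convergence, but we know of no proof that it converges, or even that it approaches a short cycle. There is good reason to expect the latter. At $r=1$ the iteration is linear and converges. At $r=\infty$ it is a plurality vote, for which the symmetry of the graph forces period one or two (Goles and Olivos, 1980; Poljak and Sůra, 1983). The question is whether this stability survives for $1<r<\infty$.

We answer the question negatively for every such $r$. The symmetry of the graph places essentially no restriction on the dynamics. Our examples use no edge weights and no special initial state.

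We make three contributions, which Table 1 places beside the known cases.

- We identify the mechanism. With two labels there is an energy function (Proposition 1). With three, the couplings in the two directions between a pair of vertices can be chosen independently (Proposition 2).
- We prove that R-MCL on unweighted graphs simulates every continuous vector field (Propositions 3–5).
- We deduce oscillations on arbitrarily long time scales (Corollary 1) and PSPACE-hardness of predicting cluster membership (Corollary 2).

**Table 1.** Synchronous averaging and sharpening on unweighted undirected graphs with self-loops.

| Exponent | Labels | Long-run behavior | Reference |
|---|---|---|---|
| $r=1$ | any number | converges | classical |
| $r=\infty$ | any number | period at most 2 | Poljak and Sůra (1983) |
| $1<r<\infty$ | 2 | limit points have period at most 2 | method of Marcus and Westervelt (1989) |
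| $1<r<\infty$ | 3 or more | universal; prediction is PSPACE-hard | **this paper** |

## 2 Related work

**Flow-based clustering.** The Markov cluster algorithm squares its current flow matrix before sharpening it (van Dongen, 2000). R-MCL instead multiplies by the fixed transition matrix of the input, so the graph acts in every round (Satuluri and Parthasarathy, 2009). These are different dynamical systems, and our results concern the second.

**Networks with symmetric interactions.** Period-two theorems hold for threshold rules (Goles and Olivos, 1980), plurality rules (Poljak and Sůra, 1983), and increasing scalar activations (Marcus and Westervelt, 1989). Polynomial-space computation in threshold networks has been obtained with exponentially large weights (Orponen, 1996), specially chosen update schedules (Goles et al., 2016), or directed edges (Chistikov et al., 2020). Our construction uses none of these.

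**Analog computation.** We borrow three ideas. Weakly coupled units near a cusp bifurcation reduce to a cubic network (Hoppensteadt and Izhikevich, 1997). Recurrent networks with unrestricted weights approximate general vector fields (Funahashi and Nakamura, 1993). A two-phase clock lets a differential equation iterate a discrete map (Branicky, 1995). The new step is to obtain unrestricted signed, directed couplings from an unweighted undirected graph and a fixed sharpening rule.

## 3 Preliminaries

**Notation.** Fix $r>1$. All constants and all degrees of polynomials may depend on $r$. We write $\Delta_3$ for the probability simplex in $\mathbb R^3$, $e_a$ for its vertices, and $s_+=\max(s,0)$. For a matrix $M$, let $M(v,S)=\sum_{u\in S}M(v,u)$.

**Power distribution.** For a nonzero nonnegative vector $y$, define
$$\Gamma(y)_a=\frac{y_a^r}{Z(y)},\qquad Z(y)=\sum_b y_b^r .$$
The map $\Gamma$ is invariant under scaling of $y$ and is Lipschitz on $\Delta_3$. It acts on matrices row by row.

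**Definition 1 (R-MCL).** Given a simple undirected graph, add a self-loop at every vertex and let $P$ be the row-stochastic matrix of the simple random walk. Set
$$M_0=P,\qquad M_{t+1}=\Gamma(PM_t). \tag{1}$$
The columns of $M_t$ are called *labels*. At round $t$, each vertex is assigned to the label with the largest entry in its row, with ties broken by a fixed order. Vertices assigned to the same label form a cluster.

**Anchored networks.** Our constructions pass through an intermediate model with three labels.

**Definition 2 (Anchored network).** An anchored network is a finite simple graph in which each node $v$ has a size $N_v>0$ and a nonzero anchor vector $B_v\in\mathbb R_{\ge0}^3$. At least one anchor vector must be positive in all three coordinates. Write $u\sim v$ if $u=v$ or the two nodes are adjacent. For states $x_v\in\Delta_3$, put
$$\Phi_v(x)=\Gamma\!\left(\frac{B_v+\sum_{u\sim v}N_ux_u}{D_v}\right),\qquad D_v=\|B_v\|_1+\sum_{u\sim v}N_u .$$
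An *$\eta$-trajectory* is a sequence of states $x(1),x(2),\dots$ such that, for all $v$ and $t$,
$$\|x_v(1)-\Gamma(B_v)\|_1\le\eta,\qquad \|x_v(t+1)-\Phi_v(x(t))\|_1\le\eta .$$
The *weight* of the network is $\sum_v(N_v+\|B_v\|_1)/\min_v\|B_v\|_1$.

## 4 One-way influence requires three labels

This section compares two labels with three. The difference between these cases drives the construction in Section 5.

### 4.1 An energy function for two labels

Describe a distribution on two labels by the difference $w\in[-1,1]$ of its entries. Sharpening then becomes the increasing scalar map
$$f(w)=\frac{(1+w)^r-(1-w)^r}{(1+w)^r+(1-w)^r}=rw-\frac{r(r^2-1)}3w^3+O(w^5). \tag{2}$$
The energy argument of Marcus and Westervelt (1989) therefore applies.

**Proposition 1 (Two labels).** If the recursion in Eq. (1) is started from any row-stochastic matrix with two columns, then $M_{t+2}-M_t\to0$.

We recall the short proof in Appendix A.1.

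### 4.2 Independent couplings for three labels

Let $J(y)$ be the Jacobian of $\Gamma$. At a positive vector $y$, differentiation gives
$$\ell^\top J(y)\,\ell'=r\,\mathrm{Cov}_{a\sim\Gamma(y)}\big(\ell_a,\ \ell'_a/y_a\big). \tag{3}$$
This is the usual covariance formula for a tilted distribution; Tomihari and Sato (2026, Proposition 4) give the corresponding derivative in the exponent. Because of the factor $1/y_a$, Eq. (3) is not symmetric in $\ell$ and $\ell'$.

Consider the two signal directions $\ell_1=e_1-e_3$ and $\ell_2=e_2-e_3$. A vertex with average input $y$ converts each signal into the other, with the pair of gains
$$\Theta(y)=\big(\ell_1^\top J(y)\ell_2,\ \ \ell_2^\top J(y)\ell_1\big).$$

**Proposition 2 (Every pair of gains is attainable).** There are rational points $y^1,y^2,y^3$ in the interior of $\Delta_3$ such that every $p\in\mathbb R^2$ can be written as $\sum_k c_k\Theta(y^k)$ with $0<c_k=O(1+\|p\|)$.

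The proof is in Appendix A.2.

**Implication.** Place three intermediate nodes between two nodes that use the signals $\ell_1$ and $\ell_2$. By choosing the sizes of the intermediate nodes, we can prescribe the coupling in each direction separately. One direction may be zero, or the two may have opposite signs.

## 5 From one-way influence to universal dynamics

Section 5.1 uses these couplings to build an anchored network with prescribed cubic dynamics. Section 5.2 realizes any anchored network inside R-MCL. Section 5.3 states the main results.

### 5.1 Cubic systems with asymmetric couplings

Consider $n$ variables, each of type $a(i)\in\{1,2\}$, with both types present. A *cubic system* is a vector field
$$G_i(u)=\beta_i+\sum_jA_{ij}u_j-\kappa_iu_i^3,\qquad \kappa_i\ge1,$$
in which $A_{ij}=0$ whenever $i\ne j$ have the same type. No symmetry of $A$ is assumed.

**Proposition 3 (Simulating a cubic system).** Fix a cubic system, $R\ge1$, and $\nu\in(0,1)$. There are an anchored network containing nodes $1,\dots,n$, numbers $\eta,\lambda>0$, and a step size $h\in(0,\nu]$ with the following property. On every $\eta$-trajectory, the quantities $u_i(t)=\lambda\kappa_i^{-1/2}\ell_{a(i)}^\top x_i(t)$ satisfy $\|u(2)\|_\infty\le\nu$ and
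$$\|u(t+1)-u(t)-hG(u(t))\|_\infty\le h\nu$$
for all $t\ge2$ before $u$ first leaves $[-R,R]^n$. During this time, $x_i(t)$ has mass at most $1/4$ on label $3-a(i)$. The weight of the network and $1/\eta$ are polynomial in $n$, $R$, $1/\nu$, and the largest absolute coefficient of $G$.

The proof is in Appendix A.3. Each node $i$ gives weight close to $1/r$ to its own state. This cancels the linear gain in Eq. (2), so the node moves slowly and responds to weak couplings.

### 5.2 Removing the anchors and the weights

R-MCL starts with one label per vertex and has no fixed anchors. We build the graph so that three groups of labels take over in the first round and then serve as anchors.

**Proposition 4 (Realization by R-MCL).** For every anchored network and $\eta\in(0,1)$, there is a connected simple graph with disjoint vertex sets $H_1,H_2,H_3$ and a vertex $\hat v$ for each node $v$, such that the following hold with $H=H_1\cup H_2\cup H_3$.

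1. For all $t\ge1$, we have $M_t(\hat v,H)\ge1-\eta$, and $x_v(t)_a=M_t(\hat v,H_a)/M_t(\hat v,H)$ defines an $\eta$-trajectory.
2. For all $t\ge3$, the vertices of $H_a$ are assigned to the first label of $H_a$. So is $\hat v$ whenever $a$ is the unique largest coordinate of $x_v(t)$.

The size of the graph is polynomial in $1/\eta$ and the weight of the network.

The proof is in Appendix A.4. It also applies to a suitable initial matrix with only three columns. Thus Proposition 1 cannot be extended by even one label.

### 5.3 Universality, oscillation, and hardness

**Proposition 5 (Universality).** Let $r>1$, let $g:[-3,3]^n\to\mathbb R^n$ be continuous, and let $\nu\in(0,1)$. There are a connected simple graph with sets $H_1,H_2,H_3$ as above, vertices $v_1,\dots,v_n$, a round $t_0\ge3$, a scale $\lambda>0$, and $h\in(0,\nu]$ such that
$$\zeta_i(k)=\lambda\,\frac{M_{t_0+k}(v_i,H_1)-M_{t_0+k}(v_i,H_3)}{M_{t_0+k}(v_i,H)}$$
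satisfies $\|\zeta(0)\|_\infty\le\nu$ and
$$\|\zeta(k+1)-\zeta(k)-h\,g(\zeta(k))\|_\infty\le h\nu \tag{4}$$
until $\zeta$ first leaves $[-3,3]^n$. During this time, $v_i$ is clustered with $H_1$ when $\zeta_i>0$ and with $H_3$ when $\zeta_i<0$.

Suppose also that $r$ is rational, $\nu$ is fixed, and each $g_i$ applies a function from a fixed finite list to a bounded number of coordinates. Then the graph can be constructed in time polynomial in $n$.

The proof is in Appendix A.5. Eq. (4) has no time horizon. Any behavior inside the cube that tolerates small persistent errors is therefore reproduced forever by one finite graph.

**Corollary 1 (No convergence and no bound on the period).** For every $r>1$ and every integer $p\ge1$, there are a connected simple graph, a vertex $v$, and disjoint vertex sets $H_1,H_3$ such that each of the conditions
$$M_t(v,H_1)\ge0.99,\qquad M_t(v,H_3)\ge0.99$$
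holds on infinitely many runs of $p$ consecutive rounds. In particular, R-MCL approaches neither a fixed point nor a cycle of length at most $p$.

**Corollary 2 (Hardness of prediction).** Fix a rational $r>1$. Given a connected simple graph and two vertices, it is PSPACE-hard to distinguish between the following cases: the vertices share an R-MCL cluster in all sufficiently late rounds, or they lie in different clusters in all sufficiently late rounds.

Both corollaries are proved in Appendix A.6.

## 6 Conclusion

The stability of linear averaging and of hard label propagation fails at every exponent between them. With three labels, power sharpening turns undirected edges into arbitrary directed couplings. R-MCL can consequently follow general differential equations and carry out polynomial-space computations on unweighted graphs.

**Limitations.** We analyze the exact iteration in Eq. (1), without the pruning, degree-based reweighting, coarsening, or early stopping used in implementations. The graphs are large worst-case constructions, and the degree of their polynomial size bound grows as $r\downarrow1$. Corollary 2 concerns the eventual clusters of two specified vertices, while other vertices in the reduction keep oscillating. Convergence on natural random graph models is a separate question.

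## References

- D. Berthelot, N. Carlini, I. Goodfellow, N. Papernot, A. Oliver, and C. Raffel. MixMatch: A holistic approach to semi-supervised learning. *NeurIPS*, 2019.
- M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 1995.
- D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. *AAAI*, 2020.
- K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 1993.
- E. Goles, P. Montealegre, V. Salo, and I. Törmä. PSPACE-completeness of majority automata networks. *Theoretical Computer Science*, 2016.
- E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 1980.
- F. C. Hoppensteadt and E. M. Izhikevich. *Weakly Connected Neural Networks*. Springer, 1997.
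- M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 1989.
- P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 1996.
- S. Poljak and M. Sůra. On periodical behaviour in societies with symmetric influences. *Combinatorica*, 1983.
- V. Satuluri and S. Parthasarathy. Scalable graph clustering using stochastic flows: Applications to community discovery. *KDD*, 2009.
- A. Tomihari and I. Sato. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.
- S. van Dongen. *Graph Clustering by Flow Simulation*. PhD thesis, Utrecht University, 2000.
- J. Xie and B. K. Szymanski. LabelRank: A stabilized label propagation algorithm for community detection in networks. *IEEE Network Science Workshop*, 2013.

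## A Proofs

### A.1 Proof of Proposition 1

Let $z(t)$ be the difference of the two columns, so that $z(t+1)=f(Pz(t))$ coordinatewise. Write $P_{uv}=W_{uv}/d_u$ with $W$ symmetric. The map $f$ is an increasing bijection of $[-1,1]$, and $f'(w)=r(1-f(w)^2)/(1-w^2)\le r$. Hence $\psi(z)=\int_0^zf^{-1}$ is $(1/r)$-strongly convex. Define
$$E_t=-z(t)^\top Wz(t+1)+\sum_vd_v\big[\psi(z_v(t))+\psi(z_v(t+1))\big].$$
Since $(Pz(t+1))_v=\psi'(z_v(t+2))$, symmetry and strong convexity give
$$E_t-E_{t+1}\ge\frac1{2r}\sum_vd_v\big(z_v(t+2)-z_v(t)\big)^2 .$$
The sequence $E_t$ is bounded, so the right-hand side tends to zero. ∎

### A.2 Proof of Proposition 2

Put $\chi_a=y_a^{r-1}/Z(y)$, so that $\Gamma_a=\chi_ay_a$. Then $J=r(\operatorname{diag}\chi-\Gamma\chi^\top)$, and
$$\Theta(y)=r\big(\chi_3-(\Gamma_1-\Gamma_3)(\chi_2-\chi_3),\ \ \chi_3-(\Gamma_2-\Gamma_3)(\chi_1-\chi_3)\big).$$
This expression is continuous on the closed simplex because $r>1$.

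At the uniform distribution, $\Theta=(r,r)$. When $y_3=0$, we have $\Theta=-r\chi_1\chi_2\,(y_1,y_2)$. The points $(\frac13,\frac13,\frac13)$, $(\frac13,\frac23,0)$, and $(\frac23,\frac13,0)$ therefore give positive multiples of
$$(1,1),\qquad -(1,2),\qquad -(2,1).$$
The resulting triangle contains the origin in its interior. This remains true when the three points are replaced by nearby rational interior points. The three gain vectors then span $\mathbb R^2$ and satisfy a linear relation with positive coefficients. To represent $p$, express it in terms of two of them and add a multiple of this relation of size $O(1+\|p\|)$. ∎

### A.3 Proof of Proposition 3

Put $\kappa=(r^2-1)/(3r^2)$. Multiplying variable $i$ by $\sqrt{\kappa_i/\kappa}$ makes every cubic coefficient equal to $\kappa$ and changes the other parameters polynomially. It suffices to treat this rescaled system.

Let $\delta>0$ be small, and set
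$$h=\delta^2,\qquad\eta=\delta^4,\qquad u_i=\delta^{-1}\ell_{a(i)}^\top x_i,\qquad\theta=\min(1,2r-2).$$
In this proof, $O(\cdot)$ hides factors polynomial in $n$, $R$, and the coefficient bound, independent of $\delta$ and $t$. Write $\bar a=3-a$ and $\bar x_a=(e_a+e_3)/2$ for $a\in\{1,2\}$. Fix a rational $\rho>0$ such that $y^k-\rho\bar x_1-\rho\bar x_2$ is positive for $k=1,2,3$.

**Intermediate nodes.** For every $i$ of type 1 and $j$ of type 2, create three nodes adjacent to $i$ and $j$, one for each point of Proposition 2. For such a node $E$, let $y^E$ be its point and $J_E=J(y^E)$. Choose $c_E>0$ so that, summing over these three nodes,
$$\frac{r\rho}2\sum_Ec_E\,\Theta(y^E)=(A_{ij},A_{ji}). \tag{5}$$
Set
$$N_E=\delta^2c_E,\qquad B_E=\frac{y^E-\rho\bar x_1-\rho\bar x_2}{r\rho}.$$

**Variable nodes.** For $i$ of type $a$, with sums over all adjacent intermediate nodes, put
$$\gamma_i=\sum_Ec_E\Gamma(y^E)_{\bar a},\qquad \tau_i=\frac{r\rho}2\sum_Ec_E\,\ell_a^\top J_E\ell_a,\qquad N_i=\frac{1+\delta^2(A_{ii}-\gamma_i-\tau_i)}r .$$
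Let $B_i$ be the vector supported on $\{a,3\}$ determined by
$$\mathbf 1^\top B_i+N_i+\sum_EN_E=1,\qquad \ell_a^\top B_i+\delta^2\sum_Ec_E\,\ell_a^\top\Gamma(y^E)=\frac{\delta^3\beta_i}r . \tag{6}$$
Then $B_i=(1-1/r)\bar x_a+O(\delta^2)$, which is nonnegative for small $\delta$. We have $D_i=1$ and $D_E=1/(r\rho)+O(\delta^2)$. The network has weight $O(n^2)$.

**The unused label.** Fix an $\eta$-trajectory and let $o_i=x_{i,\bar a}$. The average received by $i$ is
$$y_i=B_i+N_ix_i+\delta^2\sum_Ec_Ex_E .$$
Initially $o_i(1)\le\eta$. If $o_i(t)\le\delta^2$, then $y_{i,\bar a}(t)=O(\delta^2)$. Hence $\Gamma(y_i(t))_{\bar a}=O(\delta^{2r})$ and
$$o_i(t+1)=O(\delta^{2r})+\eta=O(\delta^{2+\theta})\le\delta^2$$
for small $\delta$. By induction, these bounds hold at all times. In particular,
$$x_i=\bar x_a+\tfrac12\delta u_i\ell_a+O(\delta^2).$$

**The first two rounds.** We have $x_i(1)=\bar x_a+O(\delta^2)$, and therefore $y_i(1)=\bar x_a+O(\delta^2)$. Thus $u(1)$ and $u(2)$ are $O(\delta)$.

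**One step.** Let $t\ge2$. Suppose that $u(t-1)$ and $u(t)$ are bounded by $R$ and differ by $O(\delta)$. Consider an intermediate node $E$ between $i$ of type 1 and $j$ of type 2. At time $t-1$, it receives the average
$$y^E+\tfrac12\rho\delta\big(u_i(t)\ell_1+u_j(t)\ell_2\big)+O(\delta^2).$$
Since $\Gamma$ is smooth near $y^E$,
$$x_E(t)=\Gamma(y^E)+\tfrac12\rho\delta\,J_E\big(u_i(t)\ell_1+u_j(t)\ell_2\big)+O(\delta^2).$$
Substitute this into $y_i$ and use Eqs. (5) and (6). For a variable node of either type, at time $t$,
$$r\,\ell_a^\top y_i=\delta u_i+\delta^3\Big(\beta_i+\sum_jA_{ij}u_j-\gamma_iu_i\Big)+O(\delta^4),\qquad y_{i,\bar a}=\delta^2\gamma_i+O(\delta^{2+\theta}).$$
The definition of $\Gamma$ gives the exact identity
$$\ell_a^\top\Gamma(y_i)=\big(1-\Gamma(y_i)_{\bar a}\big)\,f\!\left(\frac{\ell_a^\top y_i}{1-y_{i,\bar a}}\right).$$
Division by $1-y_{i,\bar a}$ cancels the term $-\gamma_iu_i$, and the prefactor is $1-O(\delta^{2r})$. Applying Eq. (2), adding the trajectory error $\eta$, and dividing by $\delta$ yields
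$$u_i(t+1)=u_i(t)+\delta^2\Big(\beta_i+\sum_jA_{ij}u_j(t)-\kappa u_i(t)^3\Big)+O(\delta^{2+\theta}).$$
In particular, $\|u(t+1)-u(t)\|_\infty\le\delta$ for small $\delta$, which continues the induction. An inverse-polynomial $\delta$ meets all the smallness conditions and makes the last error at most $h\nu$. ∎

### A.4 Proof of Proposition 4

**Integer parameters.** Let $T_0$ be the weight of the network. Rescale all parameters so that $\min_v\|B_v\|_1=1$, which leaves $\Phi$ unchanged. There are at most $T_0$ nodes. Multiply all parameters by a sufficiently large constant times $T_0/\eta$ and round up. This changes every $\Phi_v$ and $\Gamma(B_v)$ by at most $\eta/2$. We may therefore assume integer parameters. Let $T$ be their sum.

**The graph.** Take an integer $q$ that is a sufficiently large constant times $1/\eta$. Take an integer $L$ that is a sufficiently large polynomial in $q$ and $T$. There are three kinds of vertices.

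- *Class vertices.* Each node $v$ becomes a clique $C_v$ of size $LN_v$. Cliques of adjacent nodes are completely joined. Let $\hat v$ be any vertex of $C_v$.
- *Hubs.* Each $H_a$ is a clique of size $q$.
- *Helpers.* Each $w\in C_v$ has $LB_{v,a}$ private helpers of color $a$. Such a helper is adjacent only to $w$ and to all of $H_a$.

The graph is connected and has polynomial size. Counting loops, a vertex of $C_v$ has degree $LD_v$, a helper has degree $q+2$, and a hub has degree at least $L^2$.

We use two symmetries. First, the columns of $P$ indexed by $H_a$ are identical, and Eq. (1) preserves this property.

Second, let $w$ be a hub or a class vertex. Under the automorphisms fixing $w$, every non-hub $u\ne w$ has an orbit of size at least $L-1$. Eq. (1) commutes with automorphisms, so
$$M_t(w,u)\le2/L,\qquad (PM_t)(w,u)\le2/L. \tag{7}$$

**Mass outside the hubs.** If a probability vector $y$ has mass at least $1/2$ on $H$, then convexity gives $\sum_{u\in H}y_u^r\ge2^{-r}(3q)^{1-r}$. With $C_0=2^r3^{r-1}$, it follows that
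$$\sum_{u\notin H}\Gamma(y)_u\le C_0q^{r-1}\sum_{u\notin H}y_u^r. \tag{8}$$
Entries of size at most $2/L$ contribute at most $(2/L)^{r-1}$ to the last sum. We choose $L$ so that $C_0q^{r-1}(2/L)^{r-1}\le q^{-2}$ and $L\ge3q^{r+1}$.

Let $m_t^{\rm hub}$, $m_t^{\rm help}$, and $m_t^{\rm cl}$ be the largest mass outside $H$ in a row of each kind. Put $C_1=4^rC_0+1$. We claim that, for all $t\ge1$,
$$m_t^{\rm hub}\le q^{-2},\qquad m_t^{\rm help}\le3/q,\qquad m_t^{\rm cl}\le C_1/q. \tag{9}$$

For $t=1$, we inspect the rows of $P^2$.

- The row of a hub in $H_a$ has mass at least $1/2$ on $H_a$ and none on the other hubs. Eqs. (7) and (8) give the first bound.
- The row of a helper of color $a$ equals $(q+2)^{-2}$ on its closed neighborhood, plus a nonnegative vector with entries at most $1/L$. After sharpening, its mass outside $H_a$ is at most
$$\frac{2\big((q+2)^{-2}+1/L\big)^r+L^{1-r}}{q(q+2)^{-2r}}\le\frac3q .$$
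- For $w\in C_v$, put $b=\|B_v\|_1/D_v\ge1/T$. Its entry on each hub of $H_a$ is exactly $B_{v,a}/(D_v(q+2))$, so $x_v(1)=\Gamma(B_v)$. Its diagonal entry is at most $b/(q+2)+1/L\le2b/(q+2)$. By Eq. (7), its mass outside $H$ after sharpening is at most
$$\frac{\big(2b/(q+2)\big)^r+(2/L)^{r-1}}{q\,\big(b/(3(q+2))\big)^r}\le\frac{6^r+1}q\le\frac{C_1}q .$$

Now assume Eq. (9) at time $t$. Every row of $PM_t$ has mass at least $1/2$ on $H$. For a class vertex $w$, Eq. (7) gives $(PM_t)(w,w)\le m_t^{\rm help}+3/L$. Therefore Eq. (8) yields
$$\begin{aligned}
m_{t+1}^{\rm hub}&\le q^{-2},\\
m_{t+1}^{\rm cl}&\le C_0q^{r-1}\big(m_t^{\rm help}+3/L\big)^r+q^{-2}\le C_1/q,\\
m_{t+1}^{\rm help}&\le C_0q^{r-1}\big(m_t^{\rm hub}+(m_t^{\rm help}+m_t^{\rm cl})/q\big)^r=O(q^{-r-1}).
\end{aligned}$$
This proves Eq. (9) for large $q$.

Substituting the third bound into the second shows that all three masses are $O(q^{-2})$ for $t\ge3$. Every row has a hub entry of size at least $1/(6q)$. Thus, from round 3 on, the largest entries of each row lie in $H$.

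**Dynamics on the hubs.** For every vertex $w$, define $x_w(t)_a=M_t(w,H_a)/M_t(w,H)$. Rows are constant on each $H_a$, and these sets have equal sizes. Hence, exactly,
$$x_w(t+1)=\Gamma\Big(\sum_sP_{ws}\,M_t(s,H)\,x_s(t)\Big). \tag{10}$$

Every hub or helper of color $a$ satisfies $x_w(t)_a\ge1-3/q$. This was shown above for $t=1$. If it holds at time $t$, the normalized argument of $\Gamma$ in Eq. (10) has mass at most $(4/q)/(1-C_1/q)\le5/q$ outside label $a$. Sharpening reduces this to at most $(10/q)^r\le3/q$.

By symmetry, $x_w(t)$ is the same for all $w\in C_v$. In Eq. (10) for such a vertex, replace every $M_t(s,H)$ by 1 and every helper state by the corresponding $e_a$. The result is exactly $\Phi_v(x(t))$, and the error is $O(1/q)\le\eta/2$. This proves statement 1. Statement 2 follows because the largest entries lie in $H$ and rows are constant on each $H_a$. ∎

For a version with three columns, start hubs and helpers of color $a$ at $e_a$, and start $C_v$ at $\Gamma(B_v)$. The last part of the proof then applies with $M_t(s,H)$ replaced by 1.

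### A.5 Proof of Proposition 5

We use the following theorem of Leshno et al. (1993). If $\phi:\mathbb R\to\mathbb R$ is continuous and is not a polynomial, then linear combinations of functions $\phi\circ\Lambda$, with $\Lambda$ affine, are uniformly dense in the continuous functions on any compact subset of $\mathbb R^n$.

Let $\phi$ be the inverse of $s\mapsto s+s^3$. It is 1-Lipschitz and is not a polynomial. Choose disjoint nonempty finite index sets $I_i$, coefficients $\alpha_j$, and affine maps $\Lambda_j$ such that
$$\Big|g_i(\zeta)+\zeta_i^3-\sum_{j\in I_i}\alpha_j\phi(\Lambda_j(\zeta))\Big|\le\nu/4\qquad\text{on }[-3,3]^n. \tag{11}$$
Let $S\ge1$ bound every $\sum_{j\in I_i}|\alpha_j|$, every $|\phi\circ\Lambda_j|$ on the cube, and the Lipschitz constant of every $\Lambda_j$ for $\|\cdot\|_\infty$.

Consider the cubic system with variables $\zeta_i$ of type 1 and $\xi_j$ of type 2, whose respective components are
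$$\sum_{j\in I_i}\alpha_j\xi_j-\zeta_i^3\qquad\text{and}\qquad K\big(\Lambda_j(\zeta)-\xi_j-\xi_j^3\big).$$
The constant $K\ge1$ is chosen below. Apply Propositions 3 and 4 with $R=2S+1$ and accuracy
$$\nu'=\min\{\nu/4,\ 1/(K(1+3R^2))\}.$$

Define the tracking error $\varepsilon_t=\max_j|\xi_j(t)-\phi(\Lambda_j(\zeta(t)))|$, where $t$ is the round. Then $\varepsilon_2\le S+1$. Suppose that $\zeta(t)$ is in the cube and $\varepsilon_t\le S+1$. Then $\|\xi(t)\|_\infty\le R$, and $\zeta$ moves by at most $hS'$ in one step, where $S'=SR+28$.

Writing $\phi_j=\phi(\Lambda_j(\zeta))$, we have
$$\Lambda_j(\zeta)-\xi_j-\xi_j^3=-(\xi_j-\phi_j)\big(1+\xi_j^2+\xi_j\phi_j+\phi_j^2\big).$$
The last factor lies in $[1,1+3R^2]$. Since $h\le\nu'$, it follows that
$$\varepsilon_{t+1}\le(1-hK)\,\varepsilon_t+h(SS'+1).$$

Take $K\ge8S(SS'+1)/\nu$. Then $\varepsilon_t\le S+1$ persists while $\zeta$ is in the cube. Moreover, $\varepsilon_t\le\nu/(4S)$ from round
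$$t_0=2+\left\lceil\frac{\log(8S(S+1)/\nu)}{hK}\right\rceil$$
onward. Between rounds 2 and $t_0$, the vector $\zeta$ moves by at most $S'(1+\log(8S(S+1)/\nu))/K$. Increase $K$ until this is at most $\nu/2$. Then $\zeta$ has norm at most $\nu$ at round $t_0$.

After that round, the error in the vector field is at most $\nu/4+S\cdot\nu/(4S)+\nu'\le\nu$. Shifting time by $t_0$ proves Eq. (4). The cluster assignments follow from Proposition 4(2), because nodes of type 1 have mass at most $1/4$ on label 2.

Under the additional assumptions, only finitely many approximations of the form (11) are needed. They can be fixed in advance with rational coefficients. Then $|I_i|$, $S$, $K$, and $\nu'$ are bounded independently of $n$, with $\nu'$ bounded away from zero. Propositions 3 and 4 give a graph of polynomial size. Their parameters are given by explicit formulas in fixed algebraic constants and are needed only to inverse-polynomial precision. The construction therefore takes polynomial time. ∎

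### A.6 Proofs of Corollaries 1 and 2

**A clock.** Put $c=(c_1,c_2)=(\zeta_1+1,\zeta_2)$, and give these two coordinates the vector field
$$(-c_2,c_1)+(1-|c|^2)\,c .$$
Let $\nu$ be sufficiently small, and consider any sequence satisfying Eq. (4). It starts within $O(\nu)$ of $c=(1,0)$. On the annulus $0.9\le|c|\le1.1$, one step changes the radius by $h(|c|(1-|c|^2)+O(\nu))$ and the angle by $h(1+O(\nu))$.

The sequence therefore stays in the annulus, and each step increases its angle by between $h/2$ and $2h$. Each passage through the upper or lower half-plane lasts at most $7/h$ steps. Each complete passage contains at least $1/(2h)$ consecutive steps with $|c_2|\ge1/2$.

**Proof of Corollary 1.** Apply the construction of Appendix A.5 to the clock, with $\nu\le1/(2p)$, and stop at the anchored network. The analysis there applies to every $\eta$-trajectory. Let $i$ be the node representing $\zeta_2$.

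There is a constant $\sigma>0$ such that label 1 leads both other coordinates of $x_i$ by at least $\sigma$ whenever $c_2\ge1/2$. The same holds for label 3 whenever $c_2\le-1/2$. Each event occurs on infinitely many runs of $p$ rounds. The $k$-fold iterate $\Gamma^k$ is the power map with exponent $r^k$. Choose $k$ so that it gives mass at least $0.999$ to any coordinate that leads by $\sigma$.

Attach a path of $k$ new nodes to $i$. Give its $j$th node size $\omega^j$ and anchor vector $\omega^je_1$. This changes $\Phi_i$ by $O(\omega)$, and the average received by each new node is within $O(\omega)$ of its predecessor's state.

For small $\omega$, every $\omega$-trajectory of the enlarged network therefore restricts to an $\eta$-trajectory of the original one. By the Lipschitz property of $\Gamma$, the last node's state at time $t+k$ is within $0.001$ of $\Gamma^k(x_i(t))$. Apply Proposition 4 with accuracy $\omega\le0.001$, and let $v$ represent the last node. ∎

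**Proof of Corollary 2.** Fix a polynomial-space Turing machine that decides a PSPACE-complete language and halts at its first tape cell. Encode each cell, including any head state, by a constant number of bits. Take the exclusive-or of this encoding with the initial configuration, and add a bit that records acceptance.

For each input, this gives a map $F:\{0,1\}^m\to\{0,1\}^m$, with $m$ polynomial, in which every output bit depends on a bounded number of input bits. The sequence $F^k(0)$ is eventually constant. Its first bit is eventually 1 exactly when the machine accepts.

Extend each $F_i$ multilinearly to $[0,1]^m$. Let $\operatorname{sat}(s)$ equal 0 for $s\le1/4$, equal 1 for $s\ge3/4$, and be linear in between. Add two registers $U,V\in\mathbb R^m$ to the clock, with the vector field
$$\begin{aligned}
U_i&:\quad 20\,(c_2)_+\big(2F_i(\operatorname{sat}V)-1-U_i\big),\\
V_i&:\quad 20\,(-c_2)_+\big(2\operatorname{sat}(U_i)-1-V_i\big).
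\end{aligned}$$
For a small absolute constant $\nu$, Proposition 5 produces a graph in polynomial time.

At the start of the first upper passage, both registers are $O(\nu)$, so $\operatorname{sat}V=0$. During any passage, the inactive register moves by at most $7\nu$. As long as its saturated value stays unchanged, each active coordinate $X$ has a fixed target $b\in\{-1,1\}$ and satisfies
$$|X(k+1)-b|\le(1-20h|c_2|)\,|X(k)-b|+h\nu .$$
It ends the passage within $3e^{-5}+7\nu$ of its target. Throughout the next passage, it stays within $3e^{-5}+14\nu<1/4$ of that target, so its saturated value does stay unchanged.

By induction, after $k$ full turns we have $\operatorname{sat}V=F^k(0)$. Up to errors totaling $7\nu$ per passage, each update is a convex combination of the current value and a target. All register coordinates thus remain in $[-2,2]$, and Eq. (4) holds forever.

After the machine halts, $V_1$ is eventually always positive if it accepts and eventually always negative if it rejects. The vertex representing $V_1$ therefore eventually stays in the cluster of $H_1$ in the first case, and in the different cluster of $H_3$ in the second. Outputting this vertex together with any vertex of $H_1$ completes the reduction. ∎
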